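# Jointly Optimal Conditional Gradient Methods via Contracted Sliding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, three dimension-free costs of projection-free finite-sum minimization under averaged smoothness: the number of component gradients, the number of parallel rounds in which they are evaluated, and the number of linear minimizations. One family of methods attains all three optima simultaneously, for convex, strongly convex and non-convex objectives. In the convex case the costs are $\Theta(n+n^{3/4}\epsilon^{-1/2})$, $\Theta(\epsilon^{-1/2})$ and $\Theta(\epsilon^{-1})$. For an $L$-smooth objective with curvature at least $-\rho$, sliding saves a factor $\sqrt{L/\rho}$ of the gradient rounds of Frank-Wolfe at high accuracy, while using the fewest possible linear minimizations. This answers questions raised by Yurtsever, Sra & Cevher (2019).

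## 1. Introduction

We consider the finite-sum template

$$\underset{x\in\Omega}{\text{minimize}}\quad F(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

- $\Omega\subset\mathbb R^d$ is convex and compact, with diameter at most $D$;
- each $f_i$ is differentiable and may be non-convex, even when $F$ is convex.

Conditional gradient methods, such as the Frank-Wolfe algorithm (FW), access $\Omega$ through a linear minimization oracle,

$$\mathrm{lmo}_\Omega(v)\in\arg\min_{x\in\Omega}\langle v,x\rangle .$$

Such a method spends three resources: component gradients (*ifo*), rounds of parallel gradient evaluations (*rnd*), and *lmo* calls. Existing methods save one at the expense of another. Conditional gradient sliding (CGS) uses few rounds, but it reads all the data in each of them. Accelerated variance reduction reads less data, but it performs more projections, and simulating each one takes many *lmo* calls.

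Yurtsever et al. (2019) combined the SPIDER estimator with both FW and CGS, and obtained the same *ifo* and *lmo* bounds for the two. They asked whether sliding can help in non-convex problems. They also left strong convexity and parallelization for future work.

We show that there is no trade-off among the three resources. For each curvature regime we give one method that is optimal in all three, with no logarithmic loss (Corollaries 1–3 and Theorems 4–5).

The methods rest on two ideas. First, an accelerated stochastic loop with an anchoring term can absorb its own variance. It then satisfies the inequality of an exact proximal step, so it can be accelerated a second time. Second, in the non-convex case we minimize over contracted domains $(1-r)x+r\Omega$. Their small diameter keeps the *lmo* cost low, and a halving argument converts approximate optimality on such a domain into a small FW-gap.

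**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the methods and Section 5 the lower bounds. Section 6 compares complexities, and Section 7 concludes. All proofs are in the appendices.

**Notation.** Norms are Euclidean. We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$, coordinatewise for vectors. The symbols $O$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## 2. Related Works

**Frank-Wolfe algorithm.** The method of Frank & Wolfe (1956) uses $O(1/\epsilon)$ *lmo* calls on convex problems, which is optimal (Jaggi, 2013; Lan, 2013). Lacoste-Julien (2016) proved an $O(1/\epsilon^2)$ bound for non-convex problems. Variance-reduced variants are due to Hazan & Luo (2016), Reddi et al. (2016), Yurtsever et al. (2019) and Beznosikov et al. (2024). The last two use the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), as we do.

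**Conditional gradient sliding.** Lan & Zhou (2016) separated gradient complexity from *lmo* complexity for convex and strongly convex objectives. Takahashi (2026) gives an adaptive version. Wei et al. (2021) obtain an accelerated *ifo* bound for convex components, with a suboptimal *lmo* bound. Qu et al. (2018) study non-convex sliding under the gradient mapping criterion.

**Acceleration.** With projections, Katyusha X (Allen-Zhu, 2018a) achieves the $n^{3/4}$ dependence for non-convex components. Its analysis retains this dependence for batches of size up to $\sqrt n$, and so uses about $n^{1/4}$ times the optimal number of rounds. Carmon et al. (2018) obtain the factor $\sqrt{L/\rho}$ for unconstrained weakly convex problems.

We borrow several devices. Our inner loop is a regularized form of the accelerated stochastic method of Lan (2012). Murata & Suzuki (2017) nested two accelerations for convex components. Katyusha X and Carmon et al. (2022) accelerate an epoch through an inequality that holds in expectation. Contractions come from Doikov & Nesterov (2020; 2023). Our halving stage plays the role of recursive regularization (Allen-Zhu, 2018b).

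**Lower bounds.** Zhou & Gu (2019) and Han et al. (2024) prove $n^{3/4}$ bounds for methods obeying span conditions, and Woodworth et al. (2018) bound parallel rounds. Our convex and strongly convex lower bounds recover these known rates in the present model. Our non-convex chains build on Carmon et al. (2020; 2021) and Arjevani et al. (2023), and our *lmo* bound uses the offsets of Nemirovski (1994). Recently, Buzaglo & Kornowski (2026) proved a lower bound for the FW-gap under stochastic gradients, and Pokutta (2026) proved randomized *lmo* bounds on strongly convex sets.

## 3. Preliminaries

**Solution.** Let $x^*$ minimize (1), and let $F^*=F(x^*)$. In the convex and strongly convex settings, a random $x\in\Omega$ is an $\epsilon$-solution if $\mathbb E F(x)-F^*\le\epsilon$.

**The measure of non-stationarity.** In the non-convex setting we require $\mathbb E\,\mathcal G(x)\le\epsilon$, where
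$$\mathcal G(x)=\max_{u\in\Omega}\langle\nabla F(x),x-u\rangle$$
is the FW-gap. For convex $F$ it is at least $F(x)-F^*$.

**Oracle models.** A method may be randomized. It receives $x^0\in\Omega$ and the problem constants, and it outputs a point of $\Omega$. An *ifo* call at $(i,x)$, with $x\in\Omega$, returns $f_i(x)$ and $\nabla f_i(x)$. A *round* is a batch of *ifo* calls chosen before any of their answers is seen. All counts are worst-case.

**Assumptions (smoothness).** The gradient $\nabla F$ is $L$-Lipschitz on $\Omega$. For some $\delta>0$ and all $x,y\in\Omega$,
$$\frac1n\sum_{i=1}^n\|\nabla(f_i-F)(x)-\nabla(f_i-F)(y)\|^2\le\delta^2\|x-y\|^2.\tag{2}$$
The averaged Lipschitz condition of Yurtsever et al. (2019), with constant $\bar L$, implies these conditions with $L=\delta=\bar L$. Conversely, they imply it with $\bar L^2=L^2+\delta^2$.

**Assumptions (curvature).** The objective is convex, or $\mu$-strongly convex, or $\rho$-weakly convex. The last means that $F+\frac\rho2\|\cdot\|^2$ is convex on $\Omega$, with $0\le\rho\le L$. The choice $\rho=L$ covers every smooth objective.

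We assume $\epsilon\le LD^2$ and define
$$\lambda=\min\Big\{L,\frac{\delta}{\sqrt n}\Big\},\qquad \ell=\frac{LD^2}{\epsilon},\qquad p=\frac{\lambda D^2}{\epsilon},\qquad q=\max\Big\{1,\frac{\rho D^2}{\epsilon}\Big\}.$$
If $\delta>\sqrt nL$, we treat $F$ as a single component with $\delta=L$ and pay $n$ calls per gradient. This gives the bounds below with $\lambda=L$. Hence we describe and analyze the methods assuming $\delta=\sqrt n\lambda$.

## 4. Contracted Conditional Gradient Sliding

We use two subroutines. The first moves a gradient estimate $v$ from $x$ to $x'$:
$$\mathrm{Spider}(x,v,x',b)=v+\frac1b\sum_{j=1}^b\big(\nabla f_{i_j}(x')-\nabla f_{i_j}(x)\big).$$
The indices are independent and uniform. If $b\ge n$, we use the exact average instead.

The second, $\mathrm{CndG}(Q,\alpha)$, runs FW with line search on a quadratic $Q$ over the current domain, until the FW-gap of $Q$ is at most $\alpha$.

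Algorithm 1 applies to a convex finite sum $\varphi$ with constants $L,\delta$ on a convex compact set $X$. Its Spider calls use the components of $\varphi$.

> **Algorithm 1** $\mathrm{Slide}(\varphi,X,x^0,v,R,\eta)$
>
> Set $\bar x^0=\bar z^0=x^0$. For $t=1,\dots,T$:
>
> 1. Define $c(z)=(1-\gamma_t)\bar x^{t-1}+\gamma_tz$, and set $z^0=w^0=\bar z^{t-1}$.
> 2. Set $\bar v=v$ if $t=1$, and $\bar v=\mathrm{Spider}(x^0,v,c(z^0),n)$ otherwise.
> 3. For $k=1,\dots,m$:
>    - $y^k=(A_{k-1}w^{k-1}+a_kz^{k-1})/A_k$
>    - $g^k=\gamma_t^{-1}\,\mathrm{Spider}(c(z^0),\bar v,c(y^k),b)$
>    - $Q_k(z)=a_k\langle g^k,z\rangle+\frac{\theta a_k}2\|z-z^0\|^2+\frac{\beta_{k-1}}2\|z-z^{k-1}\|^2$
>    - $z^k=\mathrm{CndG}(Q_k,\alpha)$
>    - $w^k=(A_{k-1}w^{k-1}+a_kz^k)/A_k$
> 4. Set $\bar x^t=c(w^m)$ and $\bar z^t=z^m$.
>
> Return $\bar x^T$.

### Contracted sliding: Convex finite-sum

We choose the loop parameters
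$$\theta=\max\Big\{\lambda,\frac\eta{2R^2}\Big\},\qquad T=\Big\lceil\sqrt{8\theta R^2/\eta}\Big\rceil-1,\qquad m=\Big\lceil\sqrt{8L/\theta}\Big\rceil,$$
the sampling and subsolver parameters
$$b=\Big\lceil\frac{24\delta^2}{m\theta^2}\Big\rceil,\qquad\alpha=\frac{\theta R^2}{Tm},$$
and the weights
$$a_k=\frac{2k}{m(m+1)},\qquad A_k=\sum_{i=1}^ka_i,\qquad\beta_k=\theta(1+A_k).$$
Finally, $\gamma_1=1$, and $\gamma_t\in(0,1)$ solves $\gamma_t^2=(1-\gamma_t)\gamma_{t-1}^2$ for $t\ge2$.

**Theorem 1.** *Let $X$ have diameter at most $D_X$, and let $0<R\le D_X$. Define $\tilde\varphi=\varphi+\langle v-\nabla\varphi(x^0),\cdot\rangle$. For every fixed $u\in X$,*
$$\mathbb E\tilde\varphi(\bar x^T)-\tilde\varphi(u)\le\frac\eta2\Big(1+\frac{\|x^0-u\|^2}{R^2}\Big).$$
*Put $K=1+\sqrt{LR^2/\eta}$ and $P=\lambda R^2/\eta$. Algorithm 1 uses $O(K)$ rounds, $O(K^2D_X^2/R^2)$ lmo calls, and $O(K+n\min\{\sqrt P,P^2\})$ ifo calls.*

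**Corollary 1.** *For convex $F$, the call $\mathrm{Slide}(F,\Omega,x^0,\nabla F(x^0),D,\epsilon)$ returns an $\epsilon$-solution with*
$$\#(rnd)=O(\sqrt\ell),\qquad\#(lmo)=O(\ell),\qquad\#(ifo)=O\big(\sqrt\ell+n+n\sqrt p\big).$$

Here $n\sqrt p\le n^{3/4}\sqrt{\delta D^2/\epsilon}$. The first two counts are those of deterministic CGS, and depend on neither $n$ nor $\delta$.

### Contracted sliding: Strongly convex finite-sum

Let $\epsilon\le\mu D^2/2$ and $\Lambda=\ln(\mu D^2/\epsilon)$. We restart Algorithm 1:
$$x^{s+1}=\mathrm{Slide}\big(F,\Omega,x^s,v^s,R_s,\mu R_s^2/16\big),\qquad R_s^2=2^{-s}D^2.$$
Let $H=\max\{1,\lfloor2\log_2(\mu/\lambda)\rfloor\}$. Write $s=s_0+j$, where $H$ divides $s_0$ and $0\le j<H$. We take $v^s=\nabla F(x^s)$ if $j=0$, and otherwise
$$v^s=\mathrm{Spider}\big(x^{s_0},v^{s_0},x^s,\lceil 2^{j+6}\delta^2/\mu^2\rceil\big).$$

**Theorem 2.** *For $\mu$-strongly convex $F$ and $s\ge1$, we have $\mathbb EF(x^s)-F^*\le\mu D^22^{-s-1}$.*

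**Corollary 2.** *This method finds an $\epsilon$-solution with*
$$\#(rnd)=O\big(\sqrt{L/\mu}\,\Lambda\big),\qquad\#(lmo)=O(\ell),$$
$$\#(ifo)=O\bigg(\sqrt{L/\mu}\,\Lambda+n+\frac{n\Lambda}{\ln(1+\sqrt{\mu/\lambda})}\bigg).$$

### Contracted sliding: Non-convex finite-sum

For $r\in(0,1]$, let $\Omega_r(x)=(1-r)x+r\Omega$. A linear minimization over this set takes one call to $\mathrm{lmo}_\Omega$. Define
$$\mathrm{Step}(x,v,r,\eta)=\mathrm{Slide}\Big(F+\tfrac\rho2\|\cdot-x\|^2,\ \Omega_r(x),\ x,\ v,\ rD,\ r\eta\Big),$$
run with smoothness constant $2L$. We choose
$$N=\lceil q^2\rceil,\qquad H=\max\Big\{1,\Big\lfloor\frac q{\max\{p,1\}}\Big\rfloor\Big\},\qquad J=\Big\lceil\log_2\frac\ell q\Big\rceil,$$
with radii $r_j=2^{-j}/q$ and accuracies $\epsilon_j=2^{-j/2}\epsilon$.

> **Algorithm 2** Contracted sliding for the FW-gap
>
> 1. *Warm start.* Set $v^0=\nabla F(x^0)$ and $x^1=\mathrm{Step}(x^0,v^0,1,\epsilon)$.
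> 2. *Descent.* For $i=1,\dots,N$:
>    - If $H$ divides $i-1$, set $v^i=\mathrm{Spider}(x^0,v^0,x^i,\lceil np^2\rceil)$.
>    - Otherwise, set $v^i=\mathrm{Spider}(x^{i-1},v^{i-1},x^i,\lceil np^2H/q^2\rceil)$.
>    - Set $x^{i+1}=\mathrm{Step}(x^i,v^i,r_0,\epsilon)$.
> 3. *Halving.* Draw $\hat x^0$ uniformly from $x^1,\dots,x^N$, and set $\hat v^0=\nabla F(\hat x^0)$. For $j=1,\dots,J$:
>    - By a fair coin, let $\hat x^j$ be $\hat x^{j-1}$ or $\mathrm{Step}(\hat x^{j-1},\hat v^{j-1},r_j,\epsilon_j)$.
>    - Set $\hat v^j=\mathrm{Spider}(\hat x^{j-1},\hat v^{j-1},\hat x^j,\lceil2^{-j}np^2/q^2\rceil)$.
>
> Return $\hat x^J$.

**Theorem 3.** *For $\rho$-weakly convex $F$, Algorithm 2 satisfies $\mathbb E\,\mathcal G(\hat x^J)\le12\epsilon$.*

**Corollary 3.** *Algorithm 2, run with accuracy $\epsilon/12$, finds an $\epsilon$-solution with*
$$\#(rnd)=O\big(\sqrt\ell\,q^{3/2}\big),\qquad\#(lmo)=O(\ell q),$$
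$$\#(ifo)=O\Big(\sqrt\ell\,q^{3/2}+n+nq\min\big\{\sqrt{pq},\,p,\,p^2\big\}\Big).$$

## 5. Lower Bounds

Fix the problem constants. Consider any randomized method that returns an $\epsilon$-solution on every instance, using numbers of oracle calls bounded independently of $d$. Assume that $\ell$ exceeds a sufficiently large absolute constant. In the strongly convex setting, assume the same of $\mu D^2/\epsilon$, and assume $L\ge2\mu$.

**Theorem 4.** *In each of the three settings, the method's round and ifo counts are at least an absolute constant times the bounds in the corresponding corollary. This holds even if $\Omega$ is known.*

**Theorem 5.** *The method has $\#(lmo)\gtrsim\ell$ in the convex and strongly convex settings, and $\#(lmo)\gtrsim\ell q$ in the non-convex setting. This holds even if $F$ is a known quadratic, and even if a batch of parallel lmo calls counts as one call.*

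Each lower bound allows arbitrary finite budgets for the other resources. Thus none of the nine bounds in Section 4 can be improved by spending more elsewhere.

## 6. Comparison

**Table 1.** Complexities for $L=\delta=D=1$. A dagger indicates suppressed logarithms. The strongly convex rows assume $1/\mu\ge\sqrt n$, and the last row assumes $\rho\ge\epsilon$.

| Setting | Method | *ifo* | *rnd* | *lmo* |
|---|---|---|---|---|
| Convex | CGS | $n\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |
| | SPIDER-CGS† | $n+\epsilon^{-2}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |
| | Sarah-FW† | $n+\sqrt n\,\epsilon^{-1}$ | $\sqrt n+\epsilon^{-1}$ | $\sqrt n+\epsilon^{-1}$ |
| | **Corollary 1** | $n+n^{3/4}\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |
| Strongly convex | CGS | $n\mu^{-1/2}\Lambda$ | $\mu^{-1/2}\Lambda$ | $\epsilon^{-1}$ |
| | **Corollary 2** | $n^{3/4}\mu^{-1/2}\Lambda$ | $\mu^{-1/2}\Lambda$ | $\epsilon^{-1}$ |
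| Non-convex | SPIDER-FW/CGS | $n+\sqrt n\,\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| | **Corollary 3** | $n+\rho\epsilon^{-2}\min\{n^{3/4}\sqrt\rho,\sqrt n,\epsilon^{-1}\}$ | $\rho^{3/2}\epsilon^{-2}$ | $\rho\epsilon^{-2}$ |

### 6.1. Convex optimization

When $n=1/\epsilon$, the best earlier *ifo* bound in Table 1 is $\epsilon^{-3/2}$, and ours is $\epsilon^{-5/4}$. Theorem 4 also applies to methods with free projections. Hence restricting a method to an optimal number of linear minimizations costs only a constant factor in gradients and rounds.

### 6.2. Non-convex optimization

FW and its variance-reduced variants take one gradient round per *lmo* call. By Theorem 5, every such method needs at least order $\ell q$ rounds. Algorithm 2 uses fewer by a factor $\sqrt{\ell/q}$, which equals $\sqrt{L/\rho}$ when $\epsilon\le\rho D^2$. By Theorem 4, its round count cannot be reduced further. The benefit of sliding therefore persists for non-convex objectives, and vanishes exactly when $\rho$ is comparable to $L$.

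## 7. Concluding Remarks

Under averaged smoothness, the optimal gradient, round and *lmo* complexities of template (1) are attained together. Our lower bounds use high dimension and allow non-convex components, so additional structure can give smaller costs. The methods need the problem constants as input. We have not treated the expectation template.

## A. Preliminaries

We use two known facts. The first follows directly from (2).

**Lemma 1** (cf. Fang et al., 2018, Lemma 1). *Let $v'=\mathrm{Spider}(x,v,x',b)$, $e=v-\nabla F(x)$ and $e'=v'-\nabla F(x')$. Given the inputs, $e'-e$ has mean zero and second moment at most $\delta^2\|x-x'\|^2/b$. The update takes one round and $2\min\{b,n\}$ ifo calls.*

**Lemma 2** (Jaggi, 2013, Theorem 2; Lan & Zhou, 2016, Theorem 2.2(c)). *If $Q$ has Hessian $\beta I$ and the domain has diameter at most $D_X$, then $\mathrm{CndG}(Q,\alpha)$ uses $O(1+\beta D_X^2/\alpha)$ lmo calls.*

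## B. Proofs for Contracted Sliding

Fix epoch $t$ of Algorithm 1 and define $\phi(z)=\gamma_t^{-2}\tilde\varphi(c(z))$. This function is convex and $L$-smooth on $X$.

**Lemma 3.** *Conditionally on the start of the epoch, every fixed $u\in X$ satisfies*
$$\mathbb E\big[\phi(w^m)-\phi(u)+\theta\|z^m-u\|^2\big]\le\theta\|z^0-u\|^2+m\alpha.$$

*Proof.* We have $\bar v=\nabla\tilde\varphi(c(z^0))$ exactly. By Lemma 1, the error $\zeta^k=g^k-\nabla\phi(y^k)$ has conditional mean zero and conditional second moment at most $\delta^2\|y^k-z^0\|^2/b$.

Note that $w^k-y^k=(a_k/A_k)(z^k-z^{k-1})$ and $a_k^2/A_k\le4/m^2\le\theta/(2L)$. Smoothness and convexity at $y^k$ give
$$A_k\phi(w^k)\le A_{k-1}\phi(w^{k-1})+a_k\phi(u)+a_k\langle\nabla\phi(y^k),z^k-u\rangle+\tfrac\theta4\|z^k-z^{k-1}\|^2.\tag{B.1}$$

The Hessian of $Q_k$ is $\beta_kI$, so the stopping rule of CndG yields
$$Q_k(z^k)\le Q_k(u)-\tfrac{\beta_k}2\|z^k-u\|^2+\alpha.$$
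Write $d_k=\|z^k-z^0\|^2$. Since $\beta_{k-1}\ge\theta$, we obtain
$$\begin{aligned}a_k\langle g^k,z^k-u\rangle\le{}&\tfrac{\theta a_k}2\big(\|z^0-u\|^2-d_k\big)+\tfrac{\beta_{k-1}}2\|z^{k-1}-u\|^2\\&-\tfrac{\beta_k}2\|z^k-u\|^2-\tfrac\theta2\|z^k-z^{k-1}\|^2+\alpha.\end{aligned}\tag{B.2}$$

Young's inequality gives
$$-a_k\langle\zeta^k,z^k-u\rangle\le-a_k\langle\zeta^k,z^{k-1}-u\rangle+\tfrac{a_k^2}\theta\|\zeta^k\|^2+\tfrac\theta4\|z^k-z^{k-1}\|^2,\tag{B.3}$$
and the first term on the right has mean zero.

Add (B.1)–(B.3) and sum over $k$, using $A_0=0$, $A_m=1$, $\beta_0=\theta$ and $\beta_m=2\theta$. With $W=\sum_ka_kd_k$, we get the claimed inequality with the additional term
$$\mathbb E\Big[\frac{\delta^2}{\theta b}\sum_{k=1}^ma_k^2\|y^k-z^0\|^2-\frac\theta2W\Big]\tag{B.4}$$
on its right side.

It remains to show that (B.4) is non-positive. We have $A_ky^k=\sum_{i<k}a_iz^i+a_kz^{k-1}$. Also $d_0=0$, and $a_k\le2a_{k-1}$ for $k\ge2$. By convexity of the squared norm,
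$$A_k\|y^k-z^0\|^2\le\sum_{i<k}a_id_i+a_kd_{k-1}\le3W.$$
The sum in (B.4) is therefore at most $12W/m$. Our choice of $b$ gives $12\delta^2/(\theta bm)\le\theta/2$. ∎

### Proof for Theorem 1 and Corollary 1

Let $\Delta_t=\tilde\varphi(\bar x^t)-\tilde\varphi(u)$. Convexity gives
$$\phi(w^m)-\phi(u)\ge\gamma_t^{-2}\Delta_t-(1-\gamma_t)\gamma_t^{-2}\Delta_{t-1}.$$
The last coefficient is zero for $t=1$ and equals $\gamma_{t-1}^{-2}$ afterwards. Summing Lemma 3 over the epochs, we get
$$\gamma_T^{-2}\,\mathbb E\Delta_T\le\theta\|x^0-u\|^2+Tm\alpha=\theta\big(\|x^0-u\|^2+R^2\big).$$
The recursion implies $1/\gamma_t\ge1/\gamma_{t-1}+1/2$. Hence $\gamma_T^2\le4/(T+1)^2\le\eta/(2\theta R^2)$, which proves the error bound.

If $P\le1/2$, then $\theta=\eta/(2R^2)$ and $T=1$. Otherwise $\theta=\lambda\le L$ and $T\le\sqrt{8P}$. In both cases $Tm=O(K)$, which bounds the rounds.

By Lemma 2, each of the $Tm$ subproblems takes $O(TmD_X^2/R^2)$ *lmo* calls. Finally,
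$$\#(ifo)\le2n(T-1)+2Tmb\le2n(T-1)+48Tn\lambda^2/\theta^2+2Tm.$$
This is $O(nP^2+K)$ in the first case and $O(n\sqrt P+K)$ in the second.

Corollary 1 follows with $u=x^*$, after adding the cost of the initial gradient. ∎

### Proof for Theorem 2 and Corollary 2

We prove $\mathbb E\|x^s-x^*\|^2\le R_s^2$ by induction, together with the theorem. This bound holds for $s=0$.

Assume it up to $s=s_0+j$. Then $\mathbb E\|x^s-x^{s_0}\|^2\le4R_{s_0}^2=2^{j+2}R_s^2$. By Lemma 1, the error $e=v^s-\nabla F(x^s)$ satisfies $\mathbb E\|e\|^2\le\mu^2R_s^2/16$.

Let $\Delta=F(x^{s+1})-F^*$, so that $\Delta\ge\frac\mu2\|x^{s+1}-x^*\|^2$. Apply Theorem 1 conditionally with $u=x^*$, and then Young's inequality:
$$\mathbb E\Delta\le\frac{\mu R_s^2}{16}+\mathbb E\big[\|e\|\,\|x^{s+1}-x^*\|\big]\le\frac{\mu R_s^2}{16}+\frac{\mathbb E\|e\|^2}\mu+\frac{\mathbb E\Delta}2.$$
Thus $\mathbb E\Delta\le\mu R_{s+1}^2/2$, which completes the induction.

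It suffices to run $S=\lceil\log_2(\mu D^2/\epsilon)\rceil=O(\Lambda)$ stages. In stage $s$, Slide uses $O(\sqrt{L/\mu})$ rounds, $O(2^sL/\mu)$ *lmo* calls, and $O(\sqrt{L/\mu}+n\sqrt{\lambda/\mu})$ *ifo* calls.

Computing the $v^s$ in a block of $H$ stages takes $O(n+H)$ *ifo* calls, because $2^H\delta^2/\mu^2\le n$ whenever $H\ge2$. Both $\sqrt{\lambda/\mu}$ and $1/H$ are $O\big(1/\ln(1+\sqrt{\mu/\lambda})\big)$. Summing over the stages proves the corollary. ∎

### Proof for Theorem 3 and Corollary 3

For $e\in\mathbb R^d$, put $F_e=F+\langle e,\cdot\rangle$ and define the local gap
$$\mathcal G_r^e(x)=\frac1r\Big(F_e(x)-\min_{\Omega_r(x)}F_e\Big).$$
The set $\Omega_r(x)$ contains $x$ and has diameter at most $rD$. Together with smoothness, this gives
$$|\mathcal G_r^e(x)-\mathcal G_r^{e'}(x)|\le D\|e-e'\|,\qquad\mathcal G(x)\le\mathcal G_r^0(x)+\tfrac12LrD^2.\tag{B.5}$$
By Theorem 1, the point $x'=\mathrm{Step}(x,v,r,\eta)$ satisfies, with $e=v-\nabla F(x)$,
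$$\mathbb EF_e(x')-\min_{\Omega_r(x)}F_e\le r\big(\eta+\tfrac12\rho rD^2\big).\tag{B.6}$$

**Warm start and descent.** By (B.6), $\mathbb EF(x^1)-F^*\le\frac32q\epsilon$.

An update of $v^i$ from $x^0$ has mean squared error at most $\epsilon^2/D^2$. Each of the next $H-1$ updates adds at most $\epsilon^2/(HD^2)$, since the iterate moves by at most $D/q$. Hence $D\,\mathbb E\|v^i-\nabla F(x^i)\|\le\sqrt2\,\epsilon$.

Using (B.6), $\rho r_0D^2\le\epsilon$ and $\frac32+\sqrt2\le3$, we get
$$r_0\,\mathbb E\,\mathcal G_{r_0}^0(x^i)\le\mathbb E\big[F(x^i)-F(x^{i+1})\big]+3r_0\epsilon.$$
Since $Nr_0\ge q$, averaging over $i$ yields
$$\mathbb E\,\mathcal G^0_{r_0}(\hat x^0)\le4.5\,\epsilon.\tag{B.7}$$

**Halving.** Let $r\le1/2$ and $x'\in\Omega_r(x)$. Convexity of $\Omega$ gives $\Omega_r(x')\subseteq\Omega_{2r-r^2}(x)\subseteq\Omega_{2r}(x)$. Therefore
$$\mathcal G_r^e(x)+\mathcal G_r^e(x')\le2\mathcal G_{2r}^e(x)+\frac1r\Big(F_e(x')-\min_{\Omega_r(x)}F_e\Big).\tag{B.8}$$

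Let $e_j=\hat v^j-\nabla F(\hat x^j)$. Then $e_0=0$, and Lemma 1 gives $D\,\mathbb E\|e_j-e_{j-1}\|\le\epsilon_j$. Apply (B.8) and (B.6) with $e=e_{j-1}$, and then pass to $e_j$ by (B.5):
$$\mathbb E\,\mathcal G_{r_j}^{e_j}(\hat x^j)\le\mathbb E\,\mathcal G_{r_{j-1}}^{e_{j-1}}(\hat x^{j-1})+\tfrac32\epsilon_j+\tfrac14\rho r_jD^2.$$

We have $\sum_{j\ge1}\epsilon_j\le2.5\epsilon$, and hence $D\,\mathbb E\|e_J\|\le2.5\epsilon$. Also $\sum_{j\ge1}\rho r_jD^2\le\epsilon$ and $Lr_JD^2\le\epsilon$. Summing over $j$ and using (B.5) and (B.7),
$$\mathbb E\,\mathcal G(\hat x^J)\le(4.5+3.75+0.25+2.5+0.5)\,\epsilon\le12\epsilon.$$

**Complexities.** In halving stage $j$, Theorem 1 applies with $K=O(1+2^{-j/4}\sqrt{\ell/q})$ and $P=2^{-j/2}p/q$. The Spider update in that stage costs $2\min\{n,\lceil nP^2\rceil\}\le2+2n\sqrt P$. Since $J=O(\sqrt\ell)$, the warm start and halving together stay within the bounds of Corollary 1. Those bounds are dominated by the bounds of Corollary 3.

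Each descent step has $K=O(\sqrt{\ell/q})$ and $P=p/q$. The $N$ steps therefore use $O(\sqrt\ell q^{3/2})$ rounds and $O(\ell q)$ *lmo* calls. Their *ifo* count is
$$O\big(\sqrt\ell q^{3/2}+n\min\{q\sqrt{pq},\,p^2\}\big).$$
This is within the claimed bound, because $p^2\le q\min\{p,p^2\}$ when $p\le q$.

It remains to count the updates of $v^i$. If $p\ge q$, they cost $O(nq^2)=O(nq\sqrt{pq})$. If $p<q$, then $H\asymp q/\max\{p,1\}$, and they cost
$$O\Big(\frac{q^2}Hn\min\{1,p^2\}+np^2H+q^2\Big)=O\big(nq\min\{p,p^2\}+q^2\big).$$
Finally, $q^2\le\sqrt\ell q^{3/2}$. ∎

## C. Proofs for the Lower Bounds

Call $h=h_0+h_1+\dots+h_K:\mathbb R^K\to\mathbb R$ a *$\tau$-chain* if it has the following two properties. We use the convention $y_0=1$.

- For $j\ge1$, the *link* $h_j$ depends only on $(y_{j-1},y_j)$.
- Suppose $y\ge0$ and $y_j<\tau$ for all $j>k$, where $0\le k\le K$. Then, near $y$, the links $h_{k+2},\dots,h_K$ vanish, and $h_0$ equals $h_0(y_1,\dots,y_k,0,\dots,0)$.

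We embed a chain in the domain $\{x\in\mathbb R^d:x\ge0,\ \|x\|\le R\}$, with $x^0=0$. Choose a uniformly random injection $\pi$, and put $y_j=x_{\pi(j)}$.

Given $n'\le n$, fix $n'$ disjoint groups of $\lfloor n/n'\rfloor$ components. Give each link to an independent, uniformly random group. With $\omega=n/\lfloor n/n'\rfloor\le2n'$, define
$$f_i(x)=h_0(y)+\omega\sum_{j\text{ owned by the group of }i}h_j(y).$$
Then $F(x)=h(y)$. Writing $g=\nabla h(y)$, the FW-gap is
$$\mathcal G(x)=\langle g,y\rangle+R\|g_-\|.\tag{C.1}$$

Each coordinate occurs in at most two links. So if the links are $B$-smooth, the left side of (2) is at most
$$2\omega\sum_{j\ge1}\|\nabla h_j(y)-\nabla h_j(y')\|^2\le8n'B^2\|y-y'\|^2.\tag{C.2}$$
It is zero if $n'=1$.

**Lemma 4.** *Let $1\le k\le K$. Suppose a method uses fewer than $k$ rounds, or at most $n'k/16$ ifo calls. For sufficiently large $d$, with probability at least $1/2$ its output has $y_j<\tau$ for all $j\ge k$. This remains true if a known function is added to every $f_i$.*

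*Proof.* Run the method against a simulated oracle with a state $s$, initially zero. In state $s$, the coordinates $\pi(1),\dots,\pi(s)$ and the owners of the first $s$ links are revealed. The oracle answers using these links and $h_0(y_1,\dots,y_s,0,\dots,0)$. If a round queries the group that owns link $s+1$, the oracle also includes that link, and moves to state $s+1$ after the round.

Given the simulated history, each unrevealed $\pi(j)$ is uniform on at least $d-K$ coordinates. A feasible point has at most $R^2/\tau^2$ coordinates of size at least $\tau$. Suppose the method makes at most $M$ calls. The probability that some query or the output has an unrevealed $y_j\ge\tau$ is at most
$$\frac{(M+1)KR^2}{\tau^2(d-K)},$$
which is at most $1/4$ for large $d$. Outside this event, the chain property shows that the simulated and true runs coincide.

It therefore suffices to show that state $k$ is reached with probability at most $1/4$. With fewer than $k$ rounds, it is never reached.

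For the *ifo* bound, call a state *cheap* if one of its first $n'/8$ calls hits the next owner. That owner is uniform and independent of the history on entering the state, so each state is cheap with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $k/2$ of the first $k$ states are cheap. Reaching state $k$ then takes more than $n'k/16$ calls. ∎

We use the following links, which are convex and $2$-smooth, and whose sum is $4$-smooth:
$$h_j(y)=\tfrac12(y_{j-1}-y_j-\tau)_+^2.\tag{C.3}$$

**Lemma 5.** *Let $s$ be a positive multiple of $12$, and put $\tau=1/s$, $\nu=150/s^2$ and $R=2\sqrt K$. Use the links (C.3) and*
$$h_0(y)=-\nu\sum_{j=1}^K\int_0^{y_j}w(t)\,dt,\qquad w(t)=\big(\min\{t-\tfrac14,1-t\}\big)_+.$$
*Then $h$ is a $6$-smooth, $\nu$-weakly convex $\tau$-chain. Moreover, $y_K<\tau$ implies $\mathcal G(x)\ge\sqrt K\,s^{-3/2}$.*

*Proof.* The first claim holds because $w$ is $1$-Lipschitz and vanishes below $1/4$.

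Put $\psi_j=(y_{j-1}-y_j-\tau)_+$ and $\psi_{K+1}=0$. Then $g_j=\psi_{j+1}-\psi_j-\nu w(y_j)$. Since $w$ vanishes above $1$, and $\psi_j>0$ forces $y_{j-1}>y_j$,
$$\langle g,(y-1)_+\rangle=\sum_{j=1}^K\psi_j\big((y_{j-1}-1)_+-(y_j-1)_+\big)\ge0.$$
Thus $\langle g,y\rangle\ge\langle g,\min\{y,1\}\rangle\ge-\sqrt K\|g_-\|$. By (C.1), $\mathcal G(x)\ge\sqrt K\|g_-\|$.

Suppose that $\|g_-\|<s^{-3/2}$. For $1\le j<j'\le\min\{j+s,K+1\}$, Cauchy-Schwarz gives
$$\psi_{j'}\ge\psi_j+\nu\sum_{i=j}^{j'-1}w(y_i)-\frac1s.\tag{C.4}$$

Let $J\in\{0,\dots,K-1\}$ be the last index with $y_J\ge3/4$. We claim that $\psi_j\le2/s$ for every $j>J$. Otherwise (C.4) gives $\psi_{j'}>1/s$ throughout its range. Since $\psi_{K+1}=0$, this forces $j+s\le K$. Then $y_j-y_{j+s}>1$, which is impossible because $y_j<3/4$ and $y\ge0$.

After $J$, the coordinates therefore fall by at most $3/s$ per step. As $y_K<1/2$, we have $J+s/12<K$, and the coordinates $y_{J+1},\dots,y_{J+s/12}$ lie in $[1/2,3/4)$. On this interval $w\ge1/4$. Now (C.4) gives
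$$\psi_{J+s/12+1}\ge\frac{\nu s}{48}-\frac1s>\frac2s,$$
a contradiction. ∎

The next chain fits many more than $R^2$ links into radius $R$. It records completed links at a small scale $\kappa$.

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. If $0<\kappa\le1/100$ and $R\ge204\max\{1,\kappa\sqrt K\}$, then there is a $(\kappa/2)$-chain such that $y_K<\kappa/2$ implies $\mathcal G(x)\ge R/4$. On $y\ge0$, its links are $C_1$-smooth and $h$ is $C_1\kappa^{-2}$-smooth.*

*Proof.* Define $S$ and $\Phi$ by $S(0)=\Phi(0)=0$ and
$$S'(t)=16\big(\min\{t-\tfrac12,1-t\}\big)_+,\qquad\Phi'(t)=\min\{1,(2-t)_+\}.$$
Thus $S=0$ below $1/2$ and $S=1$ above $1$. For $t\ge0$ we have $0\le\Phi(t)\le3/2$, $t\Phi'(t)\le1$ and $tS'(t)\le4$.

Put $s_j=S(y_j/\kappa)$ and $s_{K+1}=0$. Take $h_j=-S(y_{j-1})\Phi(y_j)$ and
$$h_0=\sum_{j=1}^K\Big[28(y_j-\tfrac14)_+^2-50(s_j-s_{j+1})\Phi(y_j)-75s_j-s_{j+1}\Phi(y_j/\kappa)\Big].$$
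The chain property follows from the support of $S$. Smoothness follows because each term involves at most two consecutive coordinates, and $S,\Phi,S',\Phi'$ are bounded and Lipschitz on $t\ge0$.

The total coefficient of each $s_j$ in $h_0$ is non-positive, since $50\Phi\le75$. Hence
$$\begin{aligned}-g_j={}&S(y_{j-1})\Phi'(y_j)+\mathbf 1_{j<K}\,S'(y_j)\Phi(y_{j+1})-56(y_j-\tfrac14)_+\\&+50(s_j-s_{j+1})\Phi'(y_j)+\kappa^{-1}s_{j+1}\Phi'(y_j/\kappa)+t_j,\end{aligned}\tag{C.5}$$
where $t_j\ge0$, and $t_j=0$ if $y_j\ge\kappa$. In particular,
$$y_j\le\kappa\quad\Longrightarrow\quad-g_j\ge S(y_{j-1})+50s_j+\frac{s_{j+1}}{2\kappa}.\tag{C.6}$$

We first show that $\|g_-\|\ge1$. Let $J\in\{0,\dots,K-1\}$ be the last index with $y_J>\kappa$. If $-g_{J+1}<1$, then (C.6) gives $y_J<1$ and $s_{J+1}<1/50$. Consequently $J\ge1$ and $s_J=1$, and (C.5) gives $-g_J\ge-42+49\ge1$.

Next, $s_{j+1}>s_j$ forces $y_j<\kappa$. So (C.6) gives
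$$V:=\sum_{j=1}^K(s_j-s_{j+1})_+=s_1+\sum_{j=1}^K(s_{j+1}-s_j)_+\le1+2\kappa\sqrt K\|g_-\|.$$

We now bound $-\langle g,y\rangle$. Coordinates with $y_j\le2\kappa$ contribute at most $2\kappa\sqrt K\|g_-\|$. For the other coordinates, (C.5) gives
$$-y_jg_j\le S(y_{j-1})+(6-7)\mathbf 1_{y_j\ge1/2}+50(s_j-s_{j+1})_+.$$
Since $S(y_j)\le\mathbf 1_{y_j\ge1/2}$, these coordinates contribute at most $1+50V$. By (C.1),
$$\mathcal G(x)\ge(R-102\kappa\sqrt K)\|g_-\|-51\ge R/2-51\ge R/4.\qquad∎$$

### Proof for Theorem 4

We rescale each instance by $f_i\mapsto\beta a^2f_i(\cdot/a)$, with $a=D/(2R)$. The domain then has diameter at most $D$. Curvature constants are multiplied by $\beta$, and errors by $\beta D^2/(4R^2)$.

Suppose the event of Lemma 4 forces an error of at least $4\epsilon$. Under the hypothesis of that lemma, some fixed instance then has expected error at least $2\epsilon$. Every correct method therefore has
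$$\#(rnd)\ge k,\qquad\#(ifo)\ge n'k/16.\tag{C.7}$$

First take $K=1$, $n'=n$, $\tau=R/2$, $h_0=0$, and a linear link $h_1=-Ay_1$ with $A$ large. Add $\frac\mu2\|x\|^2$ in the strongly convex setting. This gives $\#(rnd)\ge1$ and $\#(ifo)\ge n/16$, which also covers the cases where a floor below equals zero.

Since $\#(ifo)\ge\#(rnd)$, it remains to prove the round bounds and the last term of each *ifo* bound. In the first three cases below we use
$$(\beta,n')=(L/8,\,1)\ \text{ for rounds},\qquad(\beta,n')=(\lambda/8,\,n)\ \text{ for }ifo.$$
Both choices give $L$-smooth objectives, and they satisfy (2) by (C.2).

**Convex.** Use (C.3) with $h_0=0$, $R=\sqrt K$ and $\tau=1/(2K+2)$. The minimum is zero. If $y_K<\tau$, then $\sum_j(y_{j-1}-y_j-\tau)\ge1/2$, so $h(y)\ge1/(8K)$. The scaled error is at least $\beta D^2/(32K^2)$. Apply (C.7) with
$$k=K=\Big\lfloor\sqrt{\beta D^2/(128\epsilon)}\Big\rfloor.$$
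Since $\mathcal G\ge F-F^*$ here, this also settles the non-convex setting when $q$ is bounded by an absolute constant.

**Strongly convex.** Use (C.3) with $K=2k$ and $h_0=0$, and add $\frac\nu2\|x\|^2$ with $\nu=\mu/\beta$. Let $\vartheta>0$ solve $2\cosh\vartheta=2+\nu$, so that $\vartheta\le2\ln(1+\sqrt\nu)$.

For $\tau=0$, the optimality equations are $y_{j-1}+y_{j+1}=(2+\nu)y_j$, with $y_{K+1}=y_K$. Their solution is the decreasing sequence
$$y_j^*=\frac{\cosh(\vartheta(K+\frac12-j))}{\cosh(\vartheta(K+\frac12))}.$$
Set $R=\|y^*\|$. Since $y^*_{j+k}\ge e^{-\vartheta k}y_j^*$, we have $\sum_{j>k}(y_j^*)^2\ge R^2e^{-2\vartheta k}/2$.

The constrained minimizer tends to $y^*$ as $\tau\to0$. For small $\tau$, the event of Lemma 4 thus puts the output at squared distance at least $R^2e^{-2\vartheta k}/4$ from the minimizer. The scaled error is at least $\mu D^2e^{-2\vartheta k}/32$. Apply (C.7) with
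$$k=\Big\lfloor\frac{\ln(\mu D^2/(128\epsilon))}{2\vartheta}\Big\rfloor.$$

**Non-convex: rounds, and *ifo* when $p\ge q$.** We may assume that $q$ is large. Use Lemma 5 with $s=12\lceil\sqrt{2\beta/\rho}\rceil$. Then $\beta\nu\le\rho$. Also $s\asymp\sqrt{\beta/\rho}$, because $\beta\ge\rho/8$. The scaled gap is at least $\beta D^2/(16\sqrt Ks^{3/2})$. Apply (C.7) with
$$k=K=\Big\lfloor s^{-3}\Big(\frac{\beta D^2}{64\epsilon}\Big)^2\Big\rfloor.$$
This gives $\#(rnd)\gtrsim\sqrt\ell q^{3/2}$ and $\#(ifo)\gtrsim nq\sqrt{pq}$.

**Non-convex: *ifo* when $p<q$.** Use Lemma 6 with
$$\beta=\max\Big\{\frac\lambda{10^4C_1},\frac{204\cdot64\,\epsilon}{D^2}\Big\},\qquad\kappa=\sqrt{\frac{C_1\beta}\rho},$$
$$R=\frac{\beta D^2}{64\epsilon},\qquad k=K=\Big\lfloor\Big(\frac R{204\kappa}\Big)^2\Big\rfloor.$$
Since $\lambda<\rho$ and $q$ is large, we have $\kappa\le1/100$. Also $R\ge204$ and $K\asymp q\max\{p,1\}$. The scaled objective is $\rho$-smooth, and its gap on the event of Lemma 4 is at least $4\epsilon$.

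Let $n'$ be the largest integer in $[1,n]$ with $8n'(C_1\beta)^2\le\delta^2$, or $n'=1$ if there is none. Then (2) holds, and $n'\gtrsim n\min\{1,p^2\}$. By (C.7), $\#(ifo)\gtrsim nq\min\{p,p^2\}$. ∎

### Proof for Theorem 5

Let $m,T\ge1$ and $N=m(T+1)$. We work in $\mathbb R^d\times\mathbb R^d$. Draw independent, uniformly random orthonormal systems $e_1,\dots,e_N$ in the first factor and $u_1,\dots,u_T$ in the second.

Split $\{1,\dots,N\}$ into consecutive blocks $t=0,\dots,T$ of size $m$. With $a=D/2$ and $b=D/(2\sqrt T)$, define
$$v_k=\big(ae_k,\ b(u_1+\dots+u_t)\big)\qquad\text{for }k\text{ in block }t.$$
Let $\Omega$ be the convex hull of the balls with centers $v_k$ and radii $(N-k)\tau$. Its diameter is at most $D$ for small $\tau$. Start at $v_1$, and take all components equal to
$$F(x,y)=\tfrac L2\|x\|^2-\tfrac\rho2\|y\|^2.$$

**Each batch reveals one center.** On a query $-g\ne0$, the oracle returns $v_j+(N-j)\tau g/\|g\|$, where $j$ is the first maximizer of $\langle g,v_j\rangle+(N-j)\tau\|g\|$. On the query zero it returns $v_1$.

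Suppose $v_1,\dots,v_k$ are revealed. For $j>k+1$, the difference $v_j-v_{k+1}$ involves only unrevealed basis vectors. Assume their inner products with $g$ are at most $\zeta\|g\|$ in absolute value, where $\zeta(2a+Tb)<\tau$. Then index $k+1$ beats every later index.

Now simulate the oracle by restricting to $j\le k+1$ and revealing $v_{k+1}$ after each batch. Given the simulated history, each unrevealed basis vector is uniform on a sphere in a subspace of dimension at least $d-N$. Its expected squared inner product with a unit vector is thus at most $1/(d-N)$.

For large $d$, Markov's inequality and a union bound give the following with probability at least $1/2$: every normalized query, and the normalized output, has inner product at most $\zeta$ in absolute value with each basis vector unrevealed at that time. On this event the simulated and true runs coincide.

After fewer than $mT$ batches, the last block is unrevealed. A feasible output lies within $N\tau$ of some convex combination $\sum_k\omega_kv_k$. On the event above, its inner products with the $e_k$ force the weights in the last block to tend to zero as $\tau,\zeta\to0$. We can therefore make the output arbitrarily close to
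$$\mathcal P=\mathrm{conv}\{v_1,\dots,v_{mT}\}.$$

**The gap is large on $\mathcal P$.** Let $z=(x,y)\in\mathcal P$ have total weight $\sigma_t$ on block $t$, and put $\pi_t=\sum_{s\ge t}\sigma_s$. Then $y=b\sum_{t\ge1}\pi_tu_t$, and Cauchy-Schwarz gives $\|x\|^2\ge\frac{a^2}m\sum_t\sigma_t^2$. Moreover,
$$\sum_{t=1}^T\pi_t(1-\pi_t)=\sum_{s<s'}(s'-s)\sigma_s\sigma_{s'}\ge\frac12\Big(1-\sum_t\sigma_t^2\Big).$$
Consequently,
$$\langle\nabla F(z),z-v_N\rangle=L\|x\|^2+\rho b^2\sum_{t=1}^T\pi_t(1-\pi_t)\ge\min\Big\{\frac{LD^2}{4m},\frac{\rho D^2}{8T}\Big\}.$$

For $q\ge32$, take $m=\lfloor\ell/16\rfloor$ and $T=\lfloor q/32\rfloor$. The right side is then at least $4\epsilon$. By continuity, the output has FW-gap at least $3\epsilon$ with probability at least $1/2$. A correct method must therefore use at least $mT\gtrsim\ell q$ batches.

**The remaining settings.** Drop the second factor, and take $T=1$ and $m=\lfloor\ell/64\rfloor$. Now $F=\frac L2\|x\|^2$ is $L$-strongly convex. Comparison with the average of all $2m$ centers shows that, on $\mathcal P$,
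$$F-F^*\ge\frac{La^2}2\Big(\frac1m-\frac1{2m}\Big)\ge4\epsilon.$$
The same argument shows that at least $m\gtrsim\ell$ batches are needed. This covers the convex setting, the strongly convex setting, and the non-convex setting with $q<32$. ∎
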